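# The Memory Cost of Accelerating Smooth Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral shape of a family of games determines the best rate of a first-order method. On ellipses, a fixed update rule storing two vectors attains this rate. We ask how many vectors are needed when the shape has a corner. We answer on lenses of half-angle $\theta$, which interpolate between a real segment and a disc, and whose optimal complexity is $\kappa^{\pi/(2\pi-2\theta)}$ at condition number $\kappa$. With $p$ stored vectors and one evaluation per iteration, the best stationary method has complexity $(1+o(1))\,\kappa\tan^{2(p-1)}(\theta/2)$. Each vector therefore buys the factor $\cot^2(\theta/2)$, and no fixed number of them accelerates. For all $p$ and $\kappa$, we determine the best complexity up to a factor depending only on $\theta$. Its exponent is given by a ratio of elliptic integrals. In particular, the optimal rate is reached up to a constant exactly when $p\ge \frac{\log\kappa\,\log\log\kappa}{2\pi(\pi-\theta)}-O(\log\kappa)$. Finally, we show that a bounded number of extrapolation steps does not lift the barrier.

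## 1 Introduction

Near an equilibrium, the behaviour of a gradient-based method on a smooth game is governed by the eigenvalues of the Jacobian of the game. Azizian et al. (2020a) call a set $K$ containing these eigenvalues a *spectral shape*. They accelerate several families of games by one recipe: transform the shape, for instance with an extragradient step, enclose the result in a thin ellipse, and apply Polyak's momentum. They leave more intricate shapes for future work.

The methods obtained in this way repeat one update rule and carry two vectors from one iteration to the next. The lower bound they are compared with, the asymptotic convergence factor, allows unlimited memory and time-varying coefficients. On ellipses this freedom brings nothing. For other shapes, it raises a question:

<p align="center"><i>How much memory does it take to accelerate on a given spectral shape?</i></p>

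In quadratic minimization two vectors suffice. On a disc one vector suffices, since the gradient method is optimal. We show that between these two cases the required memory is unbounded, and we compute it.

**Contributions.** We work on the lens with vertices $\mu<L$ and half-angle $\theta$, and write $\kappa=L/\mu$.

**1.** We find the optimal complexity of single-call stationary methods with $p$ stored vectors as $\kappa\to\infty$, with its exact constant (Thm. 1). It follows that $p\ge2$ vectors preserve the complexity $O(\sqrt\kappa)$ if and only if $\theta=O(\kappa^{-1/(4p-4)})$.

**2.** We determine the whole trade-off between memory and rate, up to a factor independent of $p$ and $\kappa$ (Thm. 2). Improving the exponent of $\kappa$ takes order $\log\kappa$ vectors, and optimality takes order $\log\kappa\log\log\kappa$.

**3.** For bounded memory, we determine the optimal order of complexity with any number of evaluations per iteration (Thm. 3). No polynomial transformation of bounded degree, combined with boundedly many momentum terms, accelerates on a fixed lens.

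**Organisation.** In §3 we reduce the design of a method to an extremal problem for rational functions. We treat bounded memory in §4, growing memory in §5, and extrapolation in §6. The proofs are in the appendices.

## 2 Related work

**Matrix iteration theory.** Niethammer and Varga (1983) and Gutknecht (1989) describe stationary multistep methods through rational functions. Such a method is optimal for a set when its rational function is the exterior conformal map of that set. Liesen (2001) studies the associated short recurrences. The conformal map of a lens is not rational. Corner singularities can be approximated root-exponentially by rational functions (Newman, 1964; Gopal and Trefethen, 2019), which suggests that polylogarithmic memory is enough. Approximation results do not bound the rate of all methods of a given memory, because a good method need not approximate the conformal map. To our knowledge, the lower bounds below and the resulting exact trade-off are new.

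**Acceleration and lower bounds.** Arjevani et al. (2016) prove a lower bound of order $\kappa^{1/p}$ for stationary $p$-step methods, in a framework extended to games by Ibrahim et al. (2020). For $p\ge2$, this is below the bound given by the asymptotic convergence factor of a lens. Azizian et al. (2020b) bound the benefit of repeated extrapolation for methods that store one vector. The link between method design and the gain-margin problem of Tannenbaum (1980) is developed by Wu et al. (2024). Our Lem. 1 is this reduction with the degree kept fixed.

**Acceleration for games.** Zhang and Wang (2021) show that negative momentum is suboptimal for strongly monotone games. Kim et al. (2024) identify shapes suited to extragradient with momentum. Lorraine et al. (2022), building on Lucas et al. (2019), introduce methods with several linked momentum buffers. They analyse a case with two buffers and leave the others open. Our lower bounds cover all these methods, with simultaneous updates.

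**Borrowed tools.** Geometrically spaced poles and zeros are a classical way to obtain an almost constant phase (Bode, 1945; Oustaloup et al., 2000). Our method uses them, and we prove that they cannot be improved beyond a constant. Lem. 3 is the reactance inequality associated with Foster (1924). Lem. 4 is in the spirit of known extremal properties of equally spaced points (Hardin et al., 2013). Lem. 5 is a uniform counterpart of results of Burke and Overton (1992), and its induction follows the splitting technique of Parusiński and Rainer (2015). We prove all three.

## 3 Setting and notation

We look for a zero $\omega^*$ of a continuously differentiable vector field $F:\mathbb R^d\to\mathbb R^d$, knowing that the spectrum of its Jacobian $\mathbf J_F(\omega^*)$ lies in a compact set $K$. We write $f\asymp_\theta g$ when $f/g$ lies between two positive constants that depend only on $\theta$.

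### 3.1 Stationary methods

**Definition 1.** A *stationary method with memory $p$ and $m$ calls* updates vectors $\xi^1,\dots,\xi^p\in\mathbb R^d$ by

$$g^j=F\Big(\sum_{k}C_{jk}\xi^k_t+\sum_{i<j}D_{ji}g^i\Big)\quad(1\le j\le m),\qquad \xi^k_{t+1}=\sum_{l}A_{kl}\xi_t^l+\sum_jB_{kj}g^j .$$

Here $A,B,C,D$ are real matrices, $D$ is strictly lower triangular, and some $u\in\mathbb R^p$ satisfies $Au=u$ and $Cu=(1,\dots,1)^\top$.

The last condition makes $u\otimes\omega^*$ a fixed point. The coefficients may depend on $K$ in any way. The gradient method has $(p,m)=(1,1)$. The methods of Polyak and Nesterov and the optimistic gradient method have $(2,1)$, and extragradient with momentum has $(2,2)$. A schedule of period $m$ counts as a method with $m$ calls.

Let $M(\lambda)=A+\lambda B(I-\lambda D)^{-1}C$, a matrix polynomial of degree at most $m$. Triangularizing $\mathbf J_F(\omega^*)$ shows that the eigenvalues of the linearized iteration are those of $M(\lambda)$, for $\lambda\in\operatorname{Sp}\mathbf J_F(\omega^*)$. The *rate* of the method on $K$ is the largest spectral radius of $M(\lambda)$ over $\lambda\in K$. As in Azizian et al. (2020a), this is the worst-case asymptotic rate on affine fields, and a local rate on nonlinear ones.

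To a rate $\rho<1$ we associate the *complexity*

$$T=\frac{1+\rho}{1-\rho}.$$

When $\rho$ is close to $1$, the error is divided by $e$ about every $T/2$ iterations. We denote by $T_{p,m}$ the infimum of the complexity over all methods of Definition 1, and set $T_p=T_{p,1}$.

### 3.2 Problem class

Fix $0<\mu<L$ and $0<\theta<\pi/2$, and set

$$\kappa=\frac L\mu,\qquad \varphi=\frac\pi2-\theta,\qquad \gamma=\frac{2(\pi-\theta)}\pi\in(1,2).$$

The *lens* is the convex set

$$K_\theta=\{\mu,L\}\cup\Big\{\lambda:\ \Big|\arg\frac{\lambda-\mu}{L-\lambda}\Big|\le\theta\Big\}.$$

A non-real $\lambda$ belongs to it when the angles at $\mu$ and $L$ of the triangle $(\mu,L,\lambda)$ sum to at most $\theta$. The limit $\theta=0$ is the segment $[\mu,L]$, and $\theta=\pi/2$ is the disc with this diameter. Unless stated otherwise, complexities refer to $K_\theta$.

Each $\lambda\in K_\theta$ is an eigenvalue of the zero-sum game with payoff $\frac12\Re\lambda\,(x^2-y^2)+\Im\lambda\,xy$. Our lower bounds are therefore witnessed by strongly convex-concave quadratic games in dimension two.

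The map

$$\Phi(\lambda)=\frac{1+r^{1/\gamma}}{1-r^{1/\gamma}},\qquad r=\frac{\mu-\lambda}{L-\lambda},\tag{1}$$

sends the exterior of $K_\theta$ conformally onto the exterior of the unit disc and fixes $\infty$. The asymptotic convergence factor, that is, the best rate per evaluation of unrestricted oblivious first-order methods, equals $1/|\Phi(0)|$ (Nevanlinna, 1993, §3.4). The corresponding complexity is

$$T_*=\kappa^{1/\gamma}.$$

Since $\gamma>1$, acceleration is possible on every lens.

### 3.3 Geometric intuition

Let $\mathcal R_p$ be the set of real rational functions of degree at most $p$ that map the half-plane $\{\Re s>0\}$ into the sector $\{w\in\mathbb C\setminus\{0\}:|\arg w|<\pi-\theta\}$.

**Lemma 1.** *Let $T>1$. A single-call method with memory $p$ and complexity at most $T$ exists if and only if $R(T)/R(1)\ge\kappa$ for some $R\in\mathcal R_p$.*

The proof (App. A) gives the coefficients of the method in terms of $R$. Harnack's inequality for $\Re R^{1/\gamma}$ gives $R(T)/R(1)\le T^\gamma$, and hence

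$$T_p\ge T_*\ge\sqrt\kappa.\tag{2}$$

The gradient method corresponds to $R(s)=s$, whose phase on the upper imaginary axis is $\pi/2$. The optimal function $s^\gamma$ keeps an additional phase $\varphi$ at every scale. A rational function must spend zeros and poles to maintain this phase, and our task is to count them.

## 4 Convergence with bounded memory

### 4.1 Staggered momentum

For $\ell>0$, let $\sigma_\ell(t)=\sum_{j\in\mathbb Z}\operatorname{sech}(t-j\ell)$. Since $\int_0^{\ell/2}\sigma_\ell=\pi/2$, there is a unique $\delta(\ell)\in(0,\ell/2)$ such that

$$\int_0^{\delta(\ell)}\sigma_\ell(t)\,dt=\varphi.\tag{3}$$

Given $p\ge2$ and $T=e^\Lambda>1$, set $n=p-1$, $\ell=\Lambda/n$, $\delta=\delta(\ell)$ and $c_j=(j-\frac12)\ell$. We call *staggered momentum* the method that Lem. 1 associates with

$$R(s)=s\prod_{j=1}^{n}\frac{s+e^{c_j-\delta}}{s+e^{c_j+\delta}}.\tag{4}$$

Each factor adds one stored vector and acts on its own time scale. For $p=2$, this is an optimistic gradient method with momentum.

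**Proposition 1.** *The function (4) belongs to $\mathcal R_p$ and satisfies $R(T)/R(1)\ge \frac14Te^{2n\delta}$. For fixed $p$ and $\theta$, we have $R(T)/R(1)\sim T\cot^{2n}(\theta/2)$ as $T\to\infty$.*

### 4.2 The value of one stored vector

The matching bound is a Schwarz lemma with a constraint on the degree.

**Proposition 2.** *For every $R\in\mathcal R_p$ and $T>1$,*

$$\frac{R(T)}{R(1)}\le T\cot^{2(p-1)}(\theta/2).$$

To prove it, we write $\log(R(T)/R(1))$ exactly as a sum of distances between points where the numerator and the denominator have prescribed phases. One distance is at most $\log T$. The sector constraint bounds each of the other $p-1$ by $2\log\cot(\theta/2)$.

**Theorem 1.** *For all $p\ge1$, $\kappa>1$ and $\theta\in(0,\pi/2)$,*

$$\max\big\{\sqrt\kappa,\ \kappa\tan^{2(p-1)}(\theta/2)\big\}\ \le\ T_p\ \le\ 4^p\max\big\{\sqrt\kappa,\ \kappa\,\theta^{2(p-1)}\big\}.$$

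*Moreover, for fixed $p$ and $\theta$,*

$$\lim_{\kappa\to\infty}\frac{T_p}{\kappa}=\tan^{2(p-1)}(\theta/2).$$

For example, when $\theta=\pi/3$ we have $T_*=\kappa^{3/4}$ but $T_p\sim\kappa/3^{p-1}$.

### 4.3 Perturbed acceleration

Azizian et al. (2020a) show that the complexity $O(\sqrt\kappa)$ survives when $[\mu,L]$ is thickened into an ellipse of height $O(\sqrt{\mu L})$. For lenses, Thm. 1 shows that the threshold depends on the memory.

**Corollary 1.** *Fix $p\ge2$ and let $\theta$ depend on $\kappa$. Then $T_p=O(\sqrt\kappa)$ if and only if $\theta=O(\kappa^{-1/(4p-4)})$.*

The height of the lens is $\epsilon=\frac{L-\mu}2\tan\frac\theta2$. Two vectors thus tolerate $\epsilon$ of order $\mu^{1/4}L^{3/4}$.

Polyak's momentum has the same memory but still requires $\epsilon=O(\sqrt{\mu L})$. With step-size $\alpha>0$ and momentum $\beta$, the eigenvalues on which it has rate at most $\rho$ form the ellipse with centre $(1+\beta)/\alpha$ and semi-axes $(\rho\pm\beta/\rho)/\alpha$, where $|\beta|\le\rho^2$ (Niethammer and Varga, 1983). If this ellipse contains $K_\theta$, then $\alpha\mu\ge(1-\rho)(1-\beta/\rho)$ and $\alpha\epsilon\le1-\beta/\rho$. Hence $1-\rho\le\mu/\epsilon$.

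## 5 Acceleration with growing memory

When $p$ is comparable to $\log\kappa$, the factors of (4) overlap and each is worth less. The relevant quantity becomes

$$G(c)=2c\,\delta(1/c),\qquad c>0,$$

where $c$ is the number of stored vectors per unit of $\log T$. It has a closed form (Lem. 2): if $k$ is the elliptic modulus with nome $e^{-\pi^2c}$, then

$$G(c)=\int_0^{\pi/2-\theta}\frac{dx}{\sqrt{1-k^2\sin^2x}}\ \bigg/\int_0^{\pi/2}\frac{dx}{\sqrt{1-k^2\sin^2x}}.\tag{5}$$

It tends to $0$ as $c\to0$ and to $\gamma-1$ as $c\to\infty$. Set $C_\theta=4+2\log(2/\sin\theta)$.

**Proposition 3.** *For every $R\in\mathcal R_p$ and $T=e^\Lambda>1$,*

$$\log\frac{R(T)}{R(1)}\le\Lambda\big(1+G(p/\Lambda)\big)+C_\theta .$$

The proof bounds the left side by an integral of harmonic measures that depends on the zeros and poles of $R$. This integral is largest when they are real and geometrically spaced, as in (4). Together with Prop. 1, this gives our main result.

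**Theorem 2.** *For all $p\ge1$, $\kappa>1$ and $\theta\in(0,\pi/2)$,*

$$\Big|\Big(1+G\Big(\frac p{\log T_p}\Big)\Big)\log T_p-\log\kappa\Big|\le C_\theta .$$

*Consequently, if $\Lambda_p$ is the unique solution of $\Lambda(1+G(p/\Lambda))=\log\kappa$, then $|\log T_p-\Lambda_p|\le C_\theta$.*

**Corollary 2.** *Fix $\theta$, let $\kappa\to\infty$ and let $p$ depend on $\kappa$.*

1. *$T_p=\kappa^{1-o(1)}$ if and only if $p=o(\log\kappa)$.*
2. *$T_p=T_*^{1+o(1)}$ if and only if $p/\log\kappa\to\infty$.*
3. *$T_p=O(T_*)$ if and only if $\displaystyle p\ge\frac{\log\kappa\,\log\log\kappa}{2\pi(\pi-\theta)}-O(\log\kappa)$.*

## 6 Beyond single-call methods

On bilinear games, one extrapolation step turns the spectrum into a shape on which momentum accelerates. The next theorem shows that a corner cannot be removed in this way.

**Theorem 3.** *For all $p,m\ge1$, $\kappa>1$ and $\theta\in(0,\pi/2)$,*

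$$T_{p,m}\ \asymp_{p,\theta}\ 1+\frac{\kappa}{m^\gamma}.$$

An iteration costs $m$ evaluations. With bounded memory and $m\ll T_*$, the best cost of a constant reduction of the error is therefore of order $T_*(T_*/m)^{\gamma-1}$. The optimal cost $O(T_*)$ requires a schedule whose length is a power of $\kappa$. By Cor. 2, order $\log\kappa\log\log\kappa$ vectors replace this schedule by a single rule.

Our lower bounds pass to every shape that contains a lens.

**Corollary 3.** *Let $K_0$ be a compact convex set with non-empty interior, symmetric about the real axis, with $\min_{K_0}\Re\lambda=0$. For fixed $p$ and $m$, the complexity $T_{p,m}$ of the shape $\mu+K_0$ is $\Omega(1/\mu)$ as $\mu\to0$.*

*Proof.* By symmetry and convexity, $K_0\cap\mathbb R=[0,w]$ with $w>0$. The set $K_0$ contains a non-degenerate triangle with base $[0,w]$, and its mirror image. Hence $\mu+K_0$ contains a lens with vertices $\mu$ and $\mu+w$ whose angle does not depend on $\mu$. Apply Thm. 3. ∎

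Thus the complexity $O(\mu^{-1/2})$ that momentum attains on a real segment is lost under any fixed convex thickening.

## 7 Conclusion

The asymptotic convergence factor does not say what it costs to attain the best rate on a spectral shape. On lenses, we computed this cost in stored vectors, and showed that boundedly many extrapolations do not replace them. Our rates are spectral, so the upper bounds are local for nonlinear games, and our model uses the same scalar coefficients for all players. The dependence on $p$ of the constant in Thm. 3 is not explicit. The joint trade-off when $p$ and $m$ both grow remains open.

## References

- Y. Arjevani, S. Shalev-Shwartz, O. Shamir. On lower and upper bounds in smooth and strongly convex optimization. *JMLR*, 2016.
- W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, G. Gidel. Accelerating smooth games by manipulating spectral shapes. *AISTATS*, 2020a.
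- W. Azizian, I. Mitliagkas, S. Lacoste-Julien, G. Gidel. A tight and unified analysis of gradient-based methods for a whole spectrum of games. *AISTATS*, 2020b.
- H. W. Bode. *Network Analysis and Feedback Amplifier Design*. Van Nostrand, 1945.
- J. V. Burke, M. L. Overton. Stable perturbations of nonsymmetric matrices. *Linear Algebra Appl.*, 1992.
- DLMF. *NIST Digital Library of Mathematical Functions*, Chapter 22.
- R. M. Foster. A reactance theorem. *Bell Syst. Tech. J.*, 1924.
- A. Gopal, L. N. Trefethen. Representation of conformal maps by rational functions. *Numer. Math.*, 2019.
- M. H. Gutknecht. Stationary and almost stationary iterative $(k,l)$-step methods for linear and nonlinear systems of equations. *Numer. Math.*, 1989.
- D. P. Hardin, A. P. Kendall, E. B. Saff. Polarization optimality of equally spaced points on the circle for discrete potentials. *Discrete Comput. Geom.*, 2013.
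- A. Ibrahim, W. Azizian, G. Gidel, I. Mitliagkas. Linear lower bounds and conditioning of differentiable games. *ICML*, 2020.
- J. L. Kim, G. Gidel, A. Kyrillidis, F. Pedregosa. When is momentum extragradient optimal? A polynomial-based analysis. *TMLR*, 2024.
- T. Kővari, C. Pommerenke. On Faber polynomials and Faber expansions. *Math. Z.*, 1967.
- J. Liesen. Faber polynomials corresponding to rational exterior mapping functions. *Constr. Approx.*, 2001.
- J. Lorraine, D. Acuna, P. Vicol, D. Duvenaud. Complex momentum for optimization in games. *AISTATS*, 2022.
- J. Lucas, S. Sun, R. Zemel, R. Grosse. Aggregated momentum: stability through passive damping. *ICLR*, 2019.
- O. Nevanlinna. *Convergence of Iterations for Linear Equations*. Birkhäuser, 1993.
- D. J. Newman. Rational approximation to $|x|$. *Michigan Math. J.*, 1964.
- W. Niethammer, R. S. Varga. The analysis of $k$-step iterative methods for linear systems from summability theory. *Numer. Math.*, 1983.
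- A. Oustaloup, F. Levron, B. Mathieu, F. M. Nanot. Frequency-band complex noninteger differentiator: characterization and synthesis. *IEEE Trans. Circuits Syst. I*, 2000.
- A. Parusiński, A. Rainer. A new proof of Bronshtein's theorem. *J. Hyperbolic Differ. Equ.*, 2015.
- A. Tannenbaum. Feedback stabilization of linear dynamical plants with uncertainty in the gain factor. *Int. J. Control*, 1980.
- W. Wu, J. Chen, M. R. Jovanović, T. T. Georgiou. Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm. arXiv:2409.19882, 2024.
- G. Zhang, Y. Wang. On the suboptimality of negative momentum for minimax optimization. *AISTATS*, 2021.

## A Proofs of general lemmas

**Proof of Lemma 1.** When $m=1$, the matrix $BC$ has rank at most one. Hence

$$\det(zI-M(\lambda))=a(z)+\lambda b(z),$$

where $a,b$ are real polynomials, $a$ is monic of degree $p$, $\deg b<p$ and $a(1)=0$. Conversely, every such pair $a=\sum a_kz^k$, $b=\sum b_kz^k$ comes from the method

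$$\xi^k_{t+1}=\xi^{k+1}_t-a_{p-k}\,\xi^1_t-b_{p-k}F(\xi^1_t),\qquad 1\le k\le p,\quad \xi^{p+1}_t=0.\tag{6}$$

The matrix $A$ of (6) has the eigenvalue $1$, and its eigenvectors have a non-zero first coordinate. So (6) satisfies Definition 1.

Let $\rho=\frac{T-1}{T+1}$. The change of variable $z=\rho\frac{T+s}{T-s}$ maps $\{\Re s>0\}$ onto $\{|z|>\rho\}\cup\{\infty\}$, with $1\mapsto1$ and $T\mapsto\infty$. Set $U=a+\mu b$ and $V=a+Lb$. For $\zeta=\frac{\lambda-\mu}{L-\lambda}$,

$$U+\zeta V=(1+\zeta)(a+\lambda b).$$

The rate is therefore at most $\rho$ if and only if, on $|z|>\rho$, the polynomials $U,V$ do not vanish and $|\arg(U/V)|<\pi-\theta$. In that case $R=U/V$, as a function of $s$, lies in $\mathcal R_p$, with $R(T)=1$ and $R(1)=\mu/L$.

Conversely, let $R\in\mathcal R_p$ satisfy $R(T)/R(1)\ge\kappa$. It is positive on $(0,\infty)$. By decreasing $T$ and scaling $R$, we may assume $R(T)=1$ and $R(1)=1/\kappa$. Write $R=U/V$ in lowest terms in the variable $z$, with $U,V$ monic of the same degree. Multiply both by a power of $z$ to make this degree $p$. Then

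$$a=\frac{LU-\mu V}{L-\mu},\qquad b=\frac{V-U}{L-\mu}$$

define a method (6) with the required rate. ∎

Let $\operatorname{gd}(h)=\int_0^h\operatorname{sech}=\frac\pi2-2\arctan e^{-h}$ and $\delta_0=\log\cot(\theta/2)$, so that $\operatorname{gd}(\delta_0)=\varphi$.

**Lemma 2.**

1. *The function $\sigma_\ell$ is even, $\ell$-periodic and strictly decreasing on $[0,\ell/2]$, and (5) holds.*
2. *The function $\delta$ is continuous and non-decreasing, and tends to $\delta_0$ at infinity. Moreover $e^{-\delta(\ell)}\le\theta+e^{-\ell/2}$.*
3. *We have $\gamma-1-G(c)\asymp_\theta e^{-\pi^2c}$ for $c>0$.*

*Proof.* (1) Poisson summation gives

$$\sigma_\ell(t)=\frac\pi\ell\Big(1+2\sum_{j\ge1}\frac{\cos(2\pi jt/\ell)}{\cosh(\pi^2j/\ell)}\Big).\tag{7}$$

This is the Fourier series of $\frac{2\mathbf K}\ell\operatorname{dn}(2\mathbf Kt/\ell)$ with nome $e^{-\pi^2/\ell}$, where $\mathbf K$ is the complete elliptic integral (DLMF, 22.11.3). The function $\operatorname{dn}$ is strictly decreasing on $[0,\mathbf K]$. Its primitive is the amplitude, the inverse of the incomplete elliptic integral. So (3) reads $\operatorname{am}(2\mathbf K\delta/\ell)=\varphi$, which is (5).

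(2) Continuity follows from (3) and $\sigma_\ell>0$. For $0\le t\le\ell/2$, no term of $\sigma_\ell(t)$ increases with $\ell$, so $\delta$ is non-decreasing. As $\ell\to\infty$, $\sigma_\ell\to\operatorname{sech}$ locally uniformly, so $\delta\to\delta_0$. Finally,

$$\theta=\int_\delta^{\ell/2}\sigma_\ell\ge\int_\delta^{\ell/2}e^{-t}dt=e^{-\delta}-e^{-\ell/2}.$$

(3) Let $\ell=1/c$. By (1), the mean $\varphi/\delta$ of $\sigma_\ell$ on $[0,\delta]$ exceeds its mean $\pi/\ell$ on $[0,\ell/2]$. Thus $G(c)<2\varphi/\pi=\gamma-1$. As $c\to0$, $G(c)\le2c\delta_0\to0$. Integrating (7) gives

$$\frac\pi2\big(\gamma-1-G(c)\big)=\sum_{j\ge1}\frac{\sin(\pi jG(c))}{j\cosh(\pi^2jc)}.$$

As $c\to\infty$ the right side tends to $0$, so $\pi G(c)\to2\varphi$. The right side is then equivalent to $2\sin(2\varphi)e^{-\pi^2c}$. Continuity of $G$ concludes. ∎

Call a real monic polynomial *stable* if its roots have negative real parts. If $P$ is stable of degree $p$, its continuous phase $\vartheta_P(y)=\arg P(iy)$ increases strictly from $0$ to $p\pi/2$ on $[0,\infty)$.

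**Lemma 3.** *If $P$ is stable, then $y\,\vartheta_P'(y)\ge\frac12|\sin2\vartheta_P(y)|$ for $y>0$.*

*Proof.* Phases add under products, and $|\sin(x+x')|\le|\sin x|+|\sin x'|$. It is thus enough to treat factors of degree one and two. For $s+a$ there is equality. For $s^2+as+b$ with $a,b>0$, we have $\cot\vartheta=\frac{b-y^2}{ay}$. Differentiating gives $\frac{y\vartheta'}{\sin^2\vartheta}=\frac{b+y^2}{ay}\ge|\cot\vartheta|$. ∎

## B Proofs for bounded memory

### B.1 Proof of Proposition 1

The function $R(s)/s$ has a harmonic argument on the closed right half-plane, including $\infty$. At $s=ie^t$ this argument equals

$$\sum_{j=1}^n\big(\arctan e^{t-c_j+\delta}-\arctan e^{t-c_j-\delta}\big)=\frac12\sum_{j=1}^n\int_{t-c_j-\delta}^{t-c_j+\delta}\operatorname{sech}.$$

It is non-negative, and at most half the integral of $\sigma_\ell$ over an interval of length $2\delta$. By Lem. 2(1), such an integral is largest for $[-\delta,\delta]$. The argument is therefore at most $\varphi$. By symmetry and the maximum principle, $|\arg(R(s)/s)|\le\varphi$ on the half-plane. Since $|\arg s|<\pi/2$, we get $R\in\mathcal R_p$.

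Differentiating $x\mapsto\log\frac{T+e^x}{1+e^x}$ shows that

$$\log\frac{R(T)}{R(1)}=\Lambda+\sum_{j=1}^n\int_{c_j-\delta}^{c_j+\delta}\Big(1-\frac1{1+e^x}-\frac1{1+e^{\Lambda-x}}\Big)dx.$$

The intervals are disjoint subsets of $[0,\Lambda]$, so each of the two fractions contributes at most $\log2$ in total. This proves the inequality.

If $n$ is fixed and $\Lambda\to\infty$, then $\delta\to\delta_0$, and the distance from the intervals to $\{0,\Lambda\}$ tends to infinity. The sum tends to $2n\delta_0$. ∎

### B.2 Normalization

The following applies to Props. 2 and 3. Replace $R(s)$ by $R\big(\frac{s+\varepsilon}{1+\varepsilon s}\big)$, and let $\varepsilon\to0$ at the end. The sector condition then holds on the closed half-plane, including $\infty$. Scale $R$ by a positive constant, and multiply its numerator and denominator by a power of $s+1$. We may thus assume that $R=P/Q$, where $P,Q$ are stable of degree $p$ and

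$$\vartheta_P(y)-\vartheta_Q(y)\le\frac\pi2+\varphi\qquad(y\ge0).\tag{8}$$

With $\Lambda=\log T$, set

$$\alpha=\arctan y,\qquad\beta=\arctan\frac yT,\qquad\tau(y)=\Lambda-\frac12\log\frac{T^2+y^2}{1+y^2}.$$

The variable $\tau$ increases from $0$ to $\Lambda$, and

$$y\,\tau'(y)=\sin^2\alpha-\sin^2\beta=\sin(\alpha+\beta)\sin(\alpha-\beta).\tag{9}$$

### B.3 Proof of Proposition 2

**Step 1: an exact formula.** The shifted phase $\Theta_P=\vartheta_P+\frac{\alpha+\beta}2$ increases from $0$ to $(p+1)\pi/2$. For $1\le j\le p$, let $y_j$ be the point where $\Theta_P=j\pi/2$, and let $\tau_j^P=\tau(y_j)$.

The polynomial $W(s)=P(s)^2(s+1)(s+T)$ has phase $2\Theta_P$, so $W(iy_j)$ is real. The polynomial $W(s)-W(-s)$ is odd and has degree at most $2p+1$. Therefore, for some constant $w_0$,

$$W(s)-W(-s)=w_0\,s\prod_{j=1}^p(s^2+y_j^2).$$

Since $W(-1)=W(-T)=0$, evaluating at $T$ and at $1$ gives

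$$\frac{P(T)^2}{P(1)^2}=\prod_{j=1}^p\frac{T^2+y_j^2}{1+y_j^2},\qquad\text{that is,}\qquad\log\frac{P(T)}{P(1)}=\sum_{j=1}^p(\Lambda-\tau_j^P).$$

The same holds for $Q$, so

$$\log\frac{R(T)}{R(1)}=(\tau_p^Q-\tau_1^P)+\sum_{j=1}^{p-1}(\tau_j^Q-\tau_{j+1}^P).\tag{10}$$

The first term is at most $\Lambda$. It remains to bound each of the others by $2\delta_0$.

**Step 2: a differential inequality.** We have $\cos(\alpha-\beta)\ge|\cos(\alpha+\beta)|$. With Lem. 3, this gives

$$\begin{aligned}2y\,\Theta_P'(y)&\ge|\sin2\vartheta_P|+\sin(\alpha+\beta)\cos(\alpha-\beta)\\&\ge\sin(\alpha+\beta)\big(|\sin2\vartheta_P|+|\cos(\alpha+\beta)|\big)\\&\ge\sin(\alpha+\beta)\,|\cos2\Theta_P|.\end{aligned}$$

By (9), $\frac{d}{d\tau}(2\Theta_P)\ge|\cos2\Theta_P|$. The same holds for $\Theta_Q$.

**Step 3: comparison.** If $f(0)=0$ and $f'\ge|\cos f|$ on $[0,h]$, then $f(h)\ge\operatorname{gd}(h)$. Indeed, either $f(h)\ge\pi/2$, or $\int_0^{f(h)}dx/\cos x\ge h$, and $\operatorname{gd}$ is the inverse of this integral.

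Suppose that $\tau_j^Q-\tau_{j+1}^P=2h>0$. Apply this fact forwards from $\tau_{j+1}^P$ and backwards from $\tau_j^Q$. At the midpoint,

$$2\Theta_P\ge(j+1)\pi+\operatorname{gd}(h),\qquad2\Theta_Q\le j\pi-\operatorname{gd}(h).$$

So $\vartheta_P-\vartheta_Q=\Theta_P-\Theta_Q\ge\frac\pi2+\operatorname{gd}(h)$. By (8), $\operatorname{gd}(h)\le\varphi$, that is, $h\le\delta_0$. Inserting this in (10) finishes the proof. ∎

### B.4 Proof of Theorem 1

The lower bound follows from (2), Lem. 1 and Prop. 2. For $p=1$, the function $R(s)=s$ gives $T_1=\kappa$.

For $p\ge2$, Lem. 2(2) gives $e^{-\delta}\le2\max\{\theta,e^{-\ell/2}\}$. Since $e^{n\ell}=T$, Prop. 1 yields

$$\frac{R(T)}{R(1)}\ge4^{-p}\,T\min\{\theta^{-2(p-1)},T\}.$$

This is at least $\kappa$ when $T$ is the claimed upper bound. The limit follows from the lower bound and the last statement of Prop. 1. ∎

## C Proofs for growing memory

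### C.1 Equal spacing is extremal

Let $v(t)=\log\coth(|t|/2)$. This function is positive, even, integrable, and convex on each open half-line. Let

$$H(x)=\frac2\pi\arctan(\cot\theta\,\tanh x),\qquad x\in[0,\infty].$$

It is increasing and concave, with $H(0)=0$ and $H'(\infty)=0$.

**Lemma 4.** *Let $(a_j)_{j\in\mathbb Z}$ be non-decreasing with $a_{j+p}=a_j+\Lambda$, and let $\ell=\Lambda/p$. Set $V(t)=\sum_jv(t-a_j)$ and $V_*(t)=\sum_jv(t-j\ell)$. Then*

$$\int_0^\Lambda H(V)\le\int_0^\Lambda H(V_*).$$

*Proof.* Fix $0<\varepsilon<\ell/2$ and let $E_*=\bigcup_j[j\ell-\varepsilon,j\ell+\varepsilon]$. We first construct a $\Lambda$-periodic set $E$, of measure $2p\varepsilon$ per period, such that

$$\int_{E\cap[0,\Lambda]}V\ge\int_{E_*\cap[0,\Lambda]}V_*.\tag{11}$$

Let $(b_j)$ minimize $\sum_{j=1}^p(b_j-a_j)^2$ subject to $b_{j+p}=b_j+\Lambda$ and $b_{j+1}-b_j\ge2\varepsilon$. Set $E=\bigcup_j[b_j-\varepsilon,b_j+\varepsilon]$. At least one gap per period exceeds $2\varepsilon$. The indices therefore split into finite blocks, one for each component of $E$.

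An initial segment of a block can be moved slightly to the left, and a final segment slightly to the right. By minimality, $\sum b_j\le\sum a_j$ over initial segments and $\sum b_j\ge\sum a_j$ over final segments. Hence $(b_j)$ majorizes $(a_j)$ on each block. In particular, these $a_j$ lie in the corresponding component of $E$.

The function $Y=v*\mathbf 1_E=\int v-v*\mathbf 1_{E^c}$ is concave on each component of $E$. By Karamata's inequality,

$$\int_{E\cap[0,\Lambda]}V=\sum_{j=1}^pY(a_j)\ge\sum_{j=1}^pY(b_j)=p\,v_\varepsilon(0)+2\sum_{i\ge1}\sum_{j=1}^pv_\varepsilon(b_{j+i}-b_j),$$

where $v_\varepsilon=v*\mathbf 1_{[-\varepsilon,\varepsilon]}$ is convex on $(\varepsilon,\infty)$. The mean of $b_{j+i}-b_j$ over $1\le j\le p$ is $i\ell$. By Jensen's inequality, the right side is at least $p\,v_\varepsilon(0)+2p\sum_{i\ge1}v_\varepsilon(i\ell)$. This is the right side of (11).

The function $V_*$ is even, $\ell$-periodic and convex on $(0,\ell)$. For $x>\min V_*$, the set $\{V_*>x\}$ is therefore one of the sets $E_*$, up to endpoints. Then (11) gives

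$$\int_0^\Lambda(V-x)_+\ge\int_0^\Lambda(V_*-x)_+.$$

This also holds for $x\le\min V_*$, because $\int_0^\Lambda V=\int_0^\Lambda V_*$. Using this equality again, $\int_0^\Lambda\min(V,x)\le\int_0^\Lambda\min(V_*,x)$ for all $x\ge0$. We conclude with the identity $H(w)=\int_0^\infty\min(w,x)\,(-H''(x))\,dx$. ∎

### C.2 Proof of Proposition 3

We use the normalization of §B.2.

**Step 1: reduction to the length of a set.** For $1\le j\le p$, let $\tau_j^{P,\pm}$ be the value of $\tau$ at which $\vartheta_P=(2j-1)\frac\pi4\pm\frac\varphi2$. These are the $2p$ points where $|\cos2\vartheta_P|=\cos\theta$. Consider the even polynomials

$$W_\pm(s)=P(s)^2+P(-s)^2\pm2\cos\theta\,P(s)P(-s).$$

We have $W_\pm(iy)=2|P(iy)|^2(\cos2\vartheta_P\pm\cos\theta)$. Each $W_\pm$ is thus a multiple of $\prod(s^2+y^2)$, where $y$ runs over $p$ of these points. Together, the two products use all $2p$ points.

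Let $Z(s)=P(-s)/P(s)$. It maps the right half-plane into the unit disc, and $Z(iy)=e^{-2i\vartheta_P(y)}$. For $s>0$,

$$\frac{W_\pm(s)}{P(s)^2}=1\pm2Z(s)\cos\theta+Z(s)^2\in[\sin^2\theta,4].$$

Evaluating at $T$ and at $1$, and averaging over the two signs, we get

$$\Big|\log\frac{P(T)}{P(1)}-\sum_{j=1}^p\Big(\Lambda-\frac{\tau_j^{P,+}+\tau_j^{P,-}}2\Big)\Big|\le\log\frac2{\sin\theta}.$$

Set $X_P=\sum_j(\tau_j^{P,+}-\tau_j^{P,-})$, and define the same quantities for $Q$. Then

$$\log\frac{R(T)}{R(1)}\le\sum_{j=1}^p(\tau_j^{Q,-}-\tau_j^{P,+})+\frac{X_P+X_Q}2+2\log\frac2{\sin\theta}.$$

By (8), $\tau_j^{Q,-}\le\tau_{j+1}^{P,+}$ for $j<p$. The sum is therefore at most $\tau_p^{Q,-}-\tau_1^{P,+}\le\Lambda$. It remains to prove that, for every stable $P$ of degree $p$,

$$X_P\le4+\Lambda\,G(p/\Lambda).\tag{12}$$

**Step 2: harmonic measure.** Let $\mathfrak h$ be the harmonic measure in the unit disc of the two arcs $\{|\zeta|=1,\ |\Re\zeta|<\cos\theta\}$. For $\zeta=\pm e^{-x}$,

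$$\mathfrak h(\zeta)=\frac1\pi\int_\theta^{\pi-\theta}\frac{(1-\zeta^2)\,dw}{1-2\zeta\cos w+\zeta^2}=\frac2\pi\arctan\Big(\cot\theta\,\frac{1-\zeta^2}{1+\zeta^2}\Big)=H(x).$$

Let $f(u)$ be the indicator of $|\cos2\vartheta_P(e^u)|<\cos\theta$. The bounded harmonic function $\mathfrak h\circ Z$ has boundary values $f(u)$ at $\pm ie^u$. The Poisson formula of the half-plane reads

$$H\big(-\log|Z(e^t)|\big)=\frac1\pi\int_{\mathbb R}f(u)\operatorname{sech}(t-u)\,du.\tag{13}$$

Evaluate $\alpha$ and $\beta$ at $y=e^u$. The integral of (13) over $t\in[0,\Lambda]$ is $\int f\cdot\frac2\pi(\alpha-\beta)\,du$. By (9), $X_P=\int f\cdot(\sin^2\alpha-\sin^2\beta)\,du$. Moreover,

$$\Big|\sin^2\alpha-\frac2\pi\alpha\Big|\le e^{-|u|},\qquad\Big|\sin^2\beta-\frac2\pi\beta\Big|\le e^{-|u-\Lambda|}.$$

Hence

$$X_P\le4+\int_0^\Lambda H\big(-\log|Z(e^t)|\big)\,dt.$$

**Step 3: moving the roots.** For a root $z$ of $P$ and $s>0$, we have $\frac{|s+z|}{|s-z|}\ge\frac{|s-|z||}{s+|z|}$. Summing logarithms over the roots,

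$$-\log|Z(e^t)|\le\sum_zv(t-\log|z|).$$

Adding all translates of the points $\log|z|$ by multiples of $\Lambda$ only increases the right side. Lem. 4 then gives $X_P\le4+\int_0^\Lambda H(V_*)$, with $\ell=\Lambda/p$.

**Step 4: the equally spaced case.** Consider the Blaschke product

$$Z_*(s)=\prod_{j\ge0}\frac{e^{j\ell}-s}{e^{j\ell}+s}\ \prod_{j<0}\frac{s-e^{j\ell}}{s+e^{j\ell}}.$$

It is continuous on the closed half-plane except at $0$ and $\infty$, and $-\log|Z_*(e^t)|=V_*(t)$. On the boundary, $Z_*(ie^u)=e^{-2i\vartheta_*(u)}$, with

$$\vartheta_*(u)=\sum_{j\ge0}\arctan e^{u-j\ell}-\sum_{j<0}\arctan e^{j\ell-u}=\frac\pi4+\frac12\int_0^u\sigma_\ell.$$

By (3), $|\cos2\vartheta_*(u)|<\cos\theta$ holds exactly when $u$ is at distance less than $\delta(\ell)$ from $\ell\mathbb Z$. Formula (13) applies to $Z_*$, with $f$ the indicator of this set. The kernel $\frac1\pi\operatorname{sech}$ has integral $1$, so the mean of $H(V_*)$ over a period is $2\delta(\ell)/\ell=G(p/\Lambda)$. This proves (12). ∎

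### C.3 Proofs of Theorem 2 and Corollary 2

Let

$$\Psi(\Lambda)=\Lambda\big(1+G(p/\Lambda)\big)=\Lambda+2p\,\delta(\Lambda/p).$$

By Lem. 2, $\Psi$ is continuous, $\Psi(0^+)=0$, and $\Psi(\Lambda)-\Lambda$ is non-decreasing.

*Proof of Theorem 2.* For $T>T_p$, Lem. 1 and Prop. 3 give $\log\kappa\le\Psi(\log T)+C_\theta$.

For the other direction, Lem. 2(2) gives $2(p-1)\,\delta\big(\frac\Lambda{p-1}\big)\ge2p\,\delta\big(\frac\Lambda p\big)-2\delta_0$ when $p\ge2$. Also $2\delta_0+\log4\le C_\theta$, since $\cot(\theta/2)\le2/\sin\theta$. By Prop. 1, for every $T>1$ some $R\in\mathcal R_p$ satisfies

$$\log\frac{R(T)}{R(1)}\ge\Psi(\log T)-C_\theta.$$

For $p=1$ this holds with $R(s)=s$. When $1<T<T_p$, Lem. 1 then forces $\log\kappa>\Psi(\log T)-C_\theta$.

Let $T\to T_p$ from both sides, noting that $T_p>1$ by (2). This proves the first claim. The second follows from $|\Psi(\Lambda)-\Psi(\Lambda')|\ge|\Lambda-\Lambda'|$. ∎

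*Proof of Corollary 2.* Write $\Lambda=\log T_p$ and $\Lambda_*=\log T_*=\gamma^{-1}\log\kappa$. We have $\Lambda_*\le\Lambda\le\log\kappa$, and by Thm. 2,

$$\frac{\log\kappa}\Lambda=1+G(p/\Lambda)+o(1).$$

The function $G$ is continuous with values in $(0,\gamma-1)$. It tends to the endpoints of this interval as $c\to0$ and $c\to\infty$. This proves (1) and (2).

The condition in (3) is equivalent to $\Lambda_*e^{-\pi^2p/\Lambda_*}=O(1)$. By Thm. 2,

$$\gamma(\Lambda-\Lambda_*)=\Lambda\big(\gamma-1-G(p/\Lambda)\big)+O(1).$$

If $\Lambda-\Lambda_*=O(1)$, Lem. 2(3) gives $\Lambda_*e^{-\pi^2p/\Lambda_*}\le\Lambda e^{-\pi^2p/\Lambda}=O(1)$. Conversely, under this condition Lem. 2(3) gives $\Psi(\Lambda_*)\ge\log\kappa-O(1)$. Then $\Lambda-\Lambda_*\le\Psi(\Lambda)-\Psi(\Lambda_*)\le O(1)$. ∎

## D Proofs for methods with several calls

### D.1 Roots that are stable on a sector

The roots of a polynomial are in general only Hölder functions of its coefficients, and momentum owes its square root to this fact. Stability on a sector rules out this behaviour for the real parts.

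**Lemma 5.** *Let $p\ge1$ and $\theta'>0$. Let $f(x,s)$ be monic of degree $p$ in $s$, with coefficients holomorphic on $|x|<1$. Suppose that its roots satisfy $|s_j(x)|\le1$ on this disc, and $\Re s_j(x)\le0$ when $|\arg x|<\theta'$. Then $\Re s_j(x)\le C|x|$ on the disc, where $C$ depends only on $p$ and $\theta'$.*

*Proof.* All constants depend only on $p$ and $\theta'$. By continuity, $\Re s_j(0)\le0$. We use induction on $p$. For $p=1$, Schwarz's lemma gives $|s_1(x)-s_1(0)|\le2|x|$.

Let $p\ge2$. Translate $s$ by an imaginary constant so that the mean of the $s_j(0)$ is real. The roots are now bounded by $2$. Let $\eta=\max_j|s_j(0)|$.

**Step 1.** We show that

$$\max_j|s_j(x)|\le C_1(\eta+|x|).\tag{14}$$

We may assume $0<r=|x|\le\frac12$. Write $f=s^p+\sum_{j=1}^p\sum_{n\ge0}f_{jn}x^ns^{p-j}$. Then $|f_{j0}|\le2^p\eta^j$, and $|f_{jn}|\le4^p$ by Cauchy's estimates. Set

$$b=\max_{0<n<j\le p}\big(|f_{jn}|r^n\big)^{1/j}.$$

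The coefficient of $s^{p-j}$ is $O(\eta^j+b^j+r^j)$, so the roots are $O(\eta+b+r)$. It is enough to prove that $b=O(\eta+r)$.

Suppose instead that $b/(\eta+r)\to\infty$ along a sequence of pairs $(f,r)$. Since $b$ is bounded, $r\to0$. Consider $b^{-p}f(rx,bs)$, whose coefficients are $f_{jn}r^n/b^j$. The terms with $n=0$ tend to $0$. The sum of the terms with $n\ge j$ tends to $0$ locally uniformly in $x\in\mathbb C$. The finitely many remaining coefficients have maximal modulus $1$. A subsequence therefore converges to

$$s^p+\sum_{j=2}^pe_j(x)s^{p-j},$$

where the polynomials $e_j$ vanish at $0$ and are not all zero.

For $|\arg x|<\theta'$, the roots of this limit have non-positive real parts and sum to zero. They are thus purely imaginary, so $i^je_j(x)$ is real on an open set. Each $e_j$ is then constant, hence zero. This contradiction proves (14).

**Step 2.** If $\eta=0$, (14) is the claim. Otherwise let $\tilde f(x,s)=\eta^{-p}f(\eta x/2,\eta s)$ for $|x|<1$. By (14), its roots are bounded by a constant, and so are its coefficients. By Schwarz's lemma and uniform continuity of the roots, there is a constant $c\in(0,1)$ such that, for $|x|<c$, the roots can be matched with those at $x=0$ within distance $1/(10p)$.

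At $x=0$, the roots have maximal modulus $1$ and a real non-positive mean. There are two cases.

- Their diameter is at most $1/4$. Then their mean is at most $-3/4$, and their real parts are at most $-1/2$. The real parts stay negative for $|x|<c$.
- Their diameter exceeds $1/4$. Then they split into two non-empty groups at distance at least $1/(4p)$, which stay separated for $|x|<c$. On this disc, $\tilde f$ is a product of two monic polynomials of lower degree with holomorphic coefficients. After rescaling $x$ and $s$ by positive constants, the induction hypothesis applies to each factor.

In both cases, the roots of $\tilde f$ have real parts at most $C_2|x|$ for $|x|<c$. This means that $\Re s_j(x)\le2C_2|x|$ for $|x|<c\eta/2$. For $|x|\ge c\eta/2$, the claim follows from (14). ∎

### D.2 Proof of Theorem 3

**Lower bound.** Constants depend only on $p$ and $\theta$. Take a method with rate at most $\rho\in(0,1)$, and set

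$$\lambda=\mu+\frac{L-\mu}{8m^\gamma}\,x,\qquad f(x,z)=\det\big(zI-M(\lambda)/\rho\big),\qquad|x|<1.$$

Suppose that $|\arg x|<\theta/2$. Since $\lambda$ is closer to $\mu$ than to $L$, both base angles of the triangle $(\mu,L,\lambda)$ are below $\theta/2$. So $\lambda\in K_\theta$, and the roots $z_j(x)$ of $f$ lie in the closed unit disc.

The coefficients of $f$ are polynomials in $\lambda$ of degree at most $pm$, bounded by $2^p$ on $K_\theta$. By the maximum principle, they are bounded by $2^p|\Phi(\lambda)|^{pm}$ outside $K_\theta$. For $|x|<1$, the quantity $r$ in (1) satisfies $|r|\le(2m)^{-\gamma}$, so $|\Phi|^m\le\big(\frac{2m+1}{2m-1}\big)^m\le3$. The coefficients are thus bounded by $6^p$ on $|x|<1$, and the roots are bounded too.

Since $f(0,\cdot)$ is monic, some $z_0$ on the unit circle satisfies $|f(0,z_0)|\ge1$. By Schwarz's lemma, $|f(x,z_0)|\ge\frac12$ on a disc $|x|<c$, where $c>0$ is a constant. On this disc, the roots stay a constant distance away from $z_0$. The numbers

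$$s_j=\frac{z_j+z_0}{z_j-z_0},\qquad\text{with}\qquad\Re s_j=\frac{|z_j|^2-1}{|z_j-z_0|^2},$$

are therefore bounded, and their symmetric functions are holomorphic. Lem. 5, after rescaling, gives $|z_j(x)|^2-1\le C|x|$ for $|x|<c$.

The point $\lambda=0$ corresponds to $|x|=8m^\gamma/(\kappa-1)$. If this is less than $c$, we use that $1$ is an eigenvalue of $M(0)=A$, and get

$$1-\rho\le\rho^{-2}-1\le\frac{8Cm^\gamma}{\kappa-1}.$$

Otherwise $\kappa/m^\gamma$ is bounded by a constant. Since complexities are at least $1$, the lower bound follows in both cases.

**Upper bound.** It is enough to treat $p=1$. The calls $g^1=F(\xi)$ and $g^j=F(\xi+g^{j-1})$ correspond to the polynomials $\lambda+\dots+\lambda^j$. Every real polynomial of degree at most $m$ with value $1$ at $0$ is therefore the function $M$ of a method. We use an approximate proximal step.

Let $\mathcal F_m$ be the Faber polynomial of $K_\theta$, that is, the polynomial part of $\Phi^m$ at infinity. It is real and has degree $m$. For a convex set, $|\mathcal F_m-\Phi^m|\le1$ on the boundary and the exterior, and hence $|\mathcal F_m|\le2$ on the set (Kővari and Pommerenke, 1967).

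Let $\nu=1/\sin(\varphi/2)$ and $\eta=L(\nu/m)^\gamma$. At $\lambda=-\eta$ we have $r^{1/\gamma}\ge\frac\nu{m+\nu}$. So $\Phi(-\eta)^m\ge(1+2\nu/m)^m\ge1+2\nu$, and $\mathcal F_m(-\eta)\ge2\nu$. Define

$$\psi(\lambda)=\frac\lambda{\lambda+\eta}\Big(1-\frac{\mathcal F_m(\lambda)}{\mathcal F_m(-\eta)}\Big).$$

This is a real polynomial of degree at most $m$, with $\psi(0)=0$.

On $K_\theta$, the first factor has argument at most $\theta$ in absolute value, and modulus in $[\frac\mu{\mu+\eta},1]$. The second factor is within $1/\nu=\sin(\varphi/2)$ of $1$. Hence $|\arg\psi|\le\frac\pi2-\frac\varphi2$, and

$$\Re\psi\ge\frac{|\psi|}\nu,\qquad\Big(1-\frac1\nu\Big)\frac\mu{\mu+\eta}\le|\psi|\le2.$$

The polynomial $M=1-\psi/(2\nu)$ thus satisfies, on $K_\theta$,

$$|M|^2\le1-\frac{|\psi|}{\nu^2}+\frac{|\psi|^2}{4\nu^2}\le1-\frac{|\psi|}{2\nu^2}.$$

Its complexity is $O_\theta(1+\eta/\mu)=O_\theta(1+\kappa/m^\gamma)$. ∎
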